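# A Conic View on the Price Response of Lossless Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with inelastic random demand becomes price responsive once it owns a battery. We ask which matrices of own-price and cross-price effects a population of such users can have. We consider lossless storage without resale or power limits, under any Time-of-Use (ToU) tariff whose last period is strictly cheapest and whose adjacent prices differ. Up to boundary points, the attainable matrices form an explicit cone determined by the tariff. Independent demands fill this cone, and dependent demands cannot leave it. For smooth independent demands and almost every storage cost, we likewise determine the attainable pairs of short-run and long-run responses of optimally sized batteries. The first cone has a semidefinite description if and only if at most five periods lie beyond the first price rise within the day. As that number grows, recognizing attainable matrices is NP-hard for every tariff shape.

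## I. Introduction

A utility that adjusts a ToU tariff needs to know where the load will move. The usual tool is a matrix of price effects, with negative diagonal entries and nonnegative cross entries [2]. Household batteries contribute to this matrix through their control policies. Hence the possible forms of their contribution can be derived from the storage model.

### A. Opportunities and Challenges

Wang, Wang, Yu and Wu [1] solve the control and sizing problems for a fixed multi-peaked tariff. Their solution uses virtual reservations, the probabilities of the next purchase, and the largest marginal revenue $\pi_{\max}$. We let the tariff vary and ask: *which price responses can these users produce, when nothing is known about their demand distributions?*

The usual sign pattern fails. Under the Ontario tariff studied in [1], with capacities fixed, each kWh removed from the evening peak by a marginal increase of its price also removes $20/37$ kWh from the night. This ratio holds for every population.

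A full answer faces two difficulties. Dependent demands have no fixed reservations to differentiate. Moreover, one user's reservations and capacity all react together, so showing that a response is attainable requires isolating a single reaction.

### B. Related Work

The reservations of [1] are relatives of the protection levels of revenue management [3]. Faghih *et al.* study the elasticity of ramp-constrained storage facing random prices [4]. Zhao *et al.* design two-period tariffs that anticipate storage investment [5]. Shen *et al.* study precautionary storage under uncertain demand [6].

The closest structural result is by Mukhi *et al.* [7]. They show that the feasible load profiles of deterministic lossless devices, with power limits allowed, form a generalized polymatroid. All its edges have the form $e_j-e_k$, so prices move energy between pairs of periods. We find the directions that replace these edges when demand is revealed over time. We know of no earlier description of the attainable response matrices in this setting.

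Our question follows Sonnenschein's question about aggregate demand [8]. We borrow the single-unit decomposition from inventory theory [9], [10]. The long-run correction below is an instance of the Le Chatelier principle [11]. The complexity results build on [12]–[14].

Section II gives the model, Section III the results, Section IV a case study and Section V the conclusion. All proofs are in the Appendix.

## II. System Model

A day has $n\ge2$ periods with prices $\pi=(\pi_1,\dots,\pi_n)$. Throughout, the tariff is *admissible*: $\pi_n<\pi_t$ and $\pi_t\ne\pi_{t+1}$ for $1\le t<n$. A period $1\le t<n$ is *rising* if $\pi_t<\pi_{t+1}$. We write $e_t$ for the unit vectors of $\mathbb R^n$, and set $\pi_0=\pi_n$ and $e_0=e_n$.

A user has demands $X_t\ge0$ with finite means and a battery of capacity $C>0$. After seeing $X_1,\dots,X_t$, it chooses the stored energy $r_t\in[0,C]$ and buys
$$u_t=r_t+X_t-r_{t-1}\ge0,\qquad r_0=r_n=C.$$
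Its optimal expected bill is $J(\pi,C)=\min\mathbb E[\pi\cdot u]$. This function is concave in $\pi$, and the optimal load $\ell=\mathbb E[u]$ is its gradient wherever the gradient exists.

The *short-run response* is the matrix $H=\partial\ell/\partial\pi$ at fixed $C$, that is, the Hessian of $J$. A user is *optimally sized* at amortized storage cost $\pi_s$ if its capacity $C^*$ minimizes $J+\pi_sC$. Its *long-run response* $H^L$ is the derivative of $\ell$ when $C^*$ also follows the tariff. Bills and responses add over a population.

### A. Assumptions

We always assume A1 and A2.

**A1.** Demands do not depend on prices.

**A2.** The battery has no losses and no power limits.

We state explicitly when we use the other two assumptions of [1].

**A3.** Each $X_t$ has a density $f_t$ that is positive and continuously differentiable on $[0,\infty)$.

**A4.** $X_1,\dots,X_n$ are independent.

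### B. Dynamic Programming Formulation

Under A3 and A4, we write the solution of [1] in terms of the marginal value $w_t(r)$ of energy stored at the end of period $t$. Here $w_{n-1}\equiv\pi_n$ and
$$w_{t-1}(r)=\pi_t-\mathbb E\big[(\pi_t-w_t(r-X_t))^+;\,X_t\le r\big].\tag{1}$$
The virtual reservations are $M_t=\inf\{r\ge0:w_t(r)\le\pi_t\}$ for $1\le t<n$, and $M_0=M_n=\infty$. The optimal policy is
$$r_t=\max\{r_{t-1}-X_t,\ \min(M_t,C)\}.\tag{2}$$

Let $P^i(r)\in\mathbb R^n$ be the distribution of the first period $j>i$ with $r-X_{i+1}-\dots-X_j<M_j$. This is the period of the next purchase. The marginal revenue of capacity is
$$MR(C)=\sum_{t=0}^{n-1}(w_t(C)-\pi_t)^+,\tag{3}$$
and $C^*$ solves $MR(C^*)=\pi_s$. The total price rise between periods $i$ and $k$ is
$$\rho(i,k)=\sum_{t=i}^{k-1}(\pi_{t+1}-\pi_t)^+,$$
so that $\pi_{\max}=MR(0)=\rho(0,n)$.

We call a user *regular* if it satisfies A3 and A4 and its capacity differs from every $M_t$.

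## III. Attainable Price Responses

We first differentiate the policy of one user. We then characterize populations, with fixed and with optimal capacities.

### A. Response of One User

For a probability vector $p$ and a period $j$, define
$$\Delta_j(p)=\sum_{l>j}p_l(\pi_l-\pi_j).$$
This is the expected extra cost of making a purchase at a random time with distribution $p$, compared with making it at $j$ whenever it would come later. For $0\le i<k\le n$, let $Q(i,k)$ be the set of probability vectors with support exactly $\{i+1,\dots,k\}$ and with $\Delta_j(p)<0$ for $i<j<k$.

**Lemma III.1.** *Assume A3 and A4.*

*(a) $w_i$ is continuously differentiable in $(r,\pi)$, with $\nabla_\pi w_i(r)=P^i(r)$ and $w_i(r)=\pi\cdot P^i(r)$.*

*(b) For $i\le n-2$, $w_i$ equals $\pi_{i+1}$ on $[0,M_{i+1}]$, has negative derivative beyond $M_{i+1}$, and tends to $\pi_n$. Thus, for $1\le i<n$, $M_i$ is a positive simple root of $w_i=\pi_i$ if $i$ is rising, and $M_i=0$ otherwise.*

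*(c) For $r>0$, $P^i(r)\in Q(i,k)$, where $k$ is the first period after $i$ with $M_k\ge r$.*

**Lemma III.2.** *For a regular user,*
$$H=-\sum_{i\text{ rising},\ M_i<C}a_iv_iv_i^\top,\qquad v_i=e_i-P^i(M_i),\qquad a_i=\frac{\Pr(r_{i-1}-X_i<M_i)}{|w_i'(M_i)|}.\tag{4}$$
*Let $F=\{0\le i<n:M_i>C\}$ and*
$$g=\sum_{i\in F}\big(P^i(C)-e_i\big),\qquad \kappa=\sum_{i\in F}|w_i'(C)|.$$
*Then $MR(C)=\pi\cdot g$ and $-MR'(C)=\kappa>0$. If the user is optimally sized, then*
$$\nabla_\pi C^*=g/\kappa,\qquad H^L=H-gg^\top/\kappa.\tag{5}$$

**Remark:** Each $v_i$ buys one more unit in period $i$ and cancels one unit of the next purchase. The vector $g$ is the expected net discharge of the last unit of capacity.

### B. Populations with Fixed Capacities

For $S\subset\mathbb R^n$, let $\mathcal K(S)$ be the closed convex cone generated by the matrices $vv^\top$ with $v\in S$.

Let $V=V(\pi)$ be the set of vectors $e_i-p$, where $1\le i<n$ and $p$ is a probability vector on $\{i+1,\dots,n\}$ satisfying
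$$\pi\cdot p=\pi_i,\qquad \Delta_j(p)\le0\quad\text{for all }j>i.\tag{6}$$
This set is a finite union of polytopes. The condition at $j=i+1$ says that $\pi\cdot p\le\pi_{i+1}$, so only rising periods $i$ occur.

**Theorem III.3.** *Fix an admissible tariff.*

*(a) Take a finite population with arbitrary capacities and arbitrary joint demand distributions. If its total bill has a second-order Taylor expansion at $\pi$, with Hessian $H$, then $-H\in\mathcal K(V)$.*

*(b) Every matrix in the relative interior of $\mathcal K(V)$ equals $-H$ for some finite population of regular users.*

Part (a) needs neither A3 nor A4. Hence, boundary points aside, the short-run response at one tariff cannot reveal whether demands are dependent across periods.

**Corollary III.4.** *In the setting of Theorem III.3(a), if $j$ is not rising, then $H_{jk}\le0$ for every $k>j$. Moreover,*
$$\sum_{j<k}H_{jk}(\pi_j-\pi_k)^2=0.$$
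*In particular, if all prices are distinct and all cross effects are nonnegative, then $H=0$.*

**Remark:** A higher peak price makes the user carry more energy into the peak. Some of it is left over, which reduces later purchases. Thus a peak is a (weak) complement of every later period, including the night.

### C. Populations with Optimal Sizing

Fix $0<\pi_s<\pi_{\max}$. Let $V_s$ consist of the vectors $e_i-p$ with $i\ge1$, $p\in Q(i,k)$ and $\pi\cdot p=\pi_i$, where $k$ is rising or equals $n$, and
$$\rho(i,k)<\pi_{\max}-\pi_s.\tag{7}$$
Let $G_s$ consist of the vectors
$$g=\sum_{m=0}^{K-1}(p^m-e_{i_m}),\qquad 0=i_0<i_1<\dots<i_K=n,$$
with $p^m\in Q(i_m,i_{m+1})$, $\pi\cdot p^m>\pi_{i_m}$ and $\pi\cdot g=\pi_s$.

**Theorem III.5.** *Fix an admissible tariff. For every $\pi_s\in(0,\pi_{\max})$, each finite population of regular, optimally sized users satisfies*
$$(-H,\ H-H^L)\in\mathcal K(V_s)\times\mathcal K(G_s).$$
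*For almost every $\pi_s$, each point in the relative interior of this product is attained by such a population.*

**Remark:** In [1], the sign of $\pi_{\max}-\pi_s$ decides whether a user invests. By (7), its size decides across which price rises the installed battery can respond. The product form says that, up to boundary points, the operating response places no restriction on the investment response.

### D. Recognizing a Response

Fitting a response matrix to data requires a tractable description of the cone. A set is a *spectrahedral shadow* if it is a projection of the feasible set of a semidefinite program. Define the *depth* of a tariff as $d=n-1-i$, where $i$ is its first rising period. Set $d=0$ if no period is rising.

**Theorem III.6.** *(a) For every admissible tariff, $\mathcal K(V)$ is a spectrahedral shadow if and only if $d\le4$.*

*(b) Take any sequence of admissible rational tariffs, one of each depth $d$, computable in time polynomial in $d$. It is NP-hard, under Turing reductions, to decide whether a given rational matrix is the short-run response of a finite population of regular users at the $d$-th tariff.*

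Thus every admissible tariff with at most six periods has a semidefinite description, and some single-peaked tariffs with seven periods have none.

## IV. Case Study

The Ontario tariff used in [1] is $\pi=(12.4,\,10.4,\,12.4,\,6.7)$ ¢/kWh. Only period 2 is rising, and (6) has one solution:
$$V=\{(0,\ 1,\ -37/57,\ -20/57)\}.$$
Hence the short-run response of any population is known up to one scalar. The morning peak price has no marginal effect. If a higher evening price removes 1 kWh from the evening, the midday load rises by $57/37$ kWh and the night load falls by $20/37$ kWh.

Here $\pi_{\max}=7.7$ and $\rho(2,4)=2$. By (7), regular optimally sized users have no short-run response when $\pi_s\ge5.7$.

Investment can reverse the effect on the night. Take independent exponential demands with mean 1 kWh, and $\pi_s=2$. Then $M_2=\ln(57/37)$. For $s=C-M_2>0$,
$$g_1=e^{-C},\qquad g_1+g_2=(1+s)e^{-s},\qquad g_3=\tfrac12s^2e^{-C}.$$
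Solving $\pi\cdot g=2$ gives $C^*\approx3.046$, $\kappa\approx1.021$ and $a_2\approx0.0715$. Equations (4) and (5) give the following derivatives of load with respect to the evening price, in kWh per ¢/kWh.

| | Morning | Midday | Evening | Night |
|---|---|---|---|---|
| Short run | 0 | 0.046 | −0.030 | −0.016 |
| Long run | −0.008 | 0.012 | −0.056 | 0.052 |

In this example, a higher evening price moves load to the night only because users buy larger batteries.

## V. Conclusion

For lossless storage, the tariff alone determines the cone of short-run responses. Under A3, A4 and optimal sizing, the tariff and almost any storage cost determine the short-run and long-run cones together.

We have not decided which boundary points are attained, nor whether the exceptional storage costs in Theorem III.5 can be removed. Losses, power limits and restrictions across several tariffs also remain open.

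## References

[1] Z. Wang, K. Wang, Y. Yu and C. Wu, "An algorithmic view on optimal storage sizing," arXiv:1911.03684.

[2] D. S. Kirschen, G. Strbac, P. Cumperayot and D. de Paiva Mendes, "Factoring the elasticity of demand in electricity prices," *IEEE Trans. Power Syst.*, 2000.

[3] S. L. Brumelle and J. I. McGill, "Airline seat allocation with multiple nested fare classes," *Oper. Res.*, 1993.

[4] A. Faghih, M. Roozbehani and M. A. Dahleh, "On the economic value and price-responsiveness of ramp-constrained storage," arXiv:1211.1696.

[5] D. Zhao, H. Wang, J. Huang and X. Lin, "Time-of-use pricing for energy storage investment," arXiv:2112.06358.

[6] D. Shen, M. Ilic and J. Parsons, "Dynamic storage operation under uncertainty and the reliability externality: Implications for capacity investments," arXiv:2607.27021.

[7] K. Mukhi, G. Loho and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458.

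[8] H. Sonnenschein, "Do Walras' identity and continuity characterize the class of community excess demand functions?" *J. Econ. Theory*, 1973.

[9] A. Muharremoglu and J. N. Tsitsiklis, "A single-unit decomposition approach to multiechelon inventory systems," *Oper. Res.*, 2008.

[10] P. Berling and V. Martínez-de-Albéniz, "Optimal inventory policies when purchase price and demand are stochastic," *Oper. Res.*, 2011.

[11] P. A. Samuelson, *Foundations of Economic Analysis*, 1947.

[12] J. E. Maxfield and H. Minc, "On the matrix equation $X'X=A$," *Proc. Edinburgh Math. Soc.*, 1962.

[13] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[14] P. J. C. Dickinson and L. Gijben, "On the computational complexity of membership problems for the completely positive cone and its dual," *Comput. Optim. Appl.*, 2014.

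[15] J. Gouveia and T. Netzer, "Positive polynomials and projections of spectrahedra," *SIAM J. Optim.*, 2011.

## VI. Appendix

### A. Proof of Lemma III.1

We first verify (1) and (2). The optimal cost $\Phi_t$ after period $t$ satisfies $\Phi_{n-1}(r)=\pi_n(C+\mathbb EX_n-r)$ and
$$\Phi_{t-1}(r)=\mathbb E\min_{(r-X_t)^+\le s\le C}\big[\pi_t(s+X_t-r)+\Phi_t(s)\big].$$
If $-\Phi_t'=w_t$ is nonincreasing, the minimizer is (2). Differentiation then gives (1), and $w_{t-1}$ is nonincreasing.

Put $h_t(y)=(\pi_t-w_t(y))^+$ for $y\ge0$, and $h_t(y)=0$ for $y<0$. Then
$$w_{t-1}(r)=\pi_t-\int_0^rh_t(y)f_t(r-y)\,dy,\tag{8}$$
$$-w_{t-1}'(r)=h_t(r)f_t(0)+\int_0^rh_t(y)f_t'(r-y)\,dy=\int_{[0,r]}f_t(r-y)\,dh_t(y).\tag{9}$$
We use backward induction. The measure $dh_t$ has mass $\pi_t-\pi_n>0$, and its support starts at $M_t$. Since $f_t>0$, this gives (b).

The equation $w_t(y)=\pi_t$ has at most one solution, so we may differentiate (8) in $\pi$:
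$$\nabla_\pi w_{t-1}(r)=e_t\Pr(r-X_t<M_t)+\mathbb E\big[\nabla_\pi w_t(r-X_t);\,r-X_t\ge M_t\big].$$
This is also the recursion for $P^{t-1}(r)$, and both start from $e_n$. This expression and (9) are continuous in $(r,\pi)$. The inner product of the recursion for $P^{t-1}$ with $\pi$ is (1). Hence (a) holds.

Let $T$ be the random period with distribution $p=P^i(r)$. Demands are positive almost surely, so $T\le k$. Each $j\in(i,k]$ has positive probability, through very small demands before $j$ and a large demand at $j$. For $i<j<k$, independence gives
$$\Delta_j(p)=\mathbb E\big[w_j(r-X_{i+1}-\dots-X_j)-\pi_j;\,T>j\big].$$
On $\{T>j\}$ the argument of $w_j$ exceeds $M_j$ almost surely. Hence $\Delta_j(p)<0$. ∎

### B. Proof of Lemma III.2

Treat $r_0$, $r_n$ and the levels $N_t=\min(M_t,C)$, $1\le t<n$, as separate variables. On each demand path, purchases are piecewise linear in these variables with bounded slopes. Ties in (2) have probability zero, so $\ell$ is continuously differentiable in them.

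Raising $N_i$ matters only when $r_{i-1}-X_i<N_i$. In that case it raises $u_i$ and lowers the next purchase by the same amount. By independence,
$$\partial\ell/\partial N_i=\Pr(r_{i-1}-X_i<N_i)\,\big(e_i-P^i(N_i)\big).$$
Similarly, $\partial\ell/\partial r_0=-P^0(C)$ and $\partial\ell/\partial r_n=e_n$.

At fixed $C$, a small price change moves $N_i$ only if $i$ is rising and $M_i<C$. Differentiating $w_i(M_i)=\pi_i$ gives $\nabla_\pi M_i=v_i/w_i'(M_i)$. The chain rule yields (4).

When $N_i=C$, the probability above is one. Hence $\partial\ell/\partial C=-g$ and $-\partial J/\partial C=\pi\cdot g$, which is (3). Lemma III.1(a) gives $\nabla_\pi MR=g$ and $MR'=-\kappa$. The largest $i\in F$ has $M_{i+1}<C$, so $\kappa>0$ by Lemma III.1(b). Thus $MR$ decreases strictly from $\pi_{\max}$ to $0$. Differentiating $MR(C^*)=\pi_s$ gives (5). ∎

### C. Proof of Theorem III.3(a)

We regard $J$ as a function of a price vector $x\in\mathbb R^n$, and define $V(x)$ by (6).

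*Step 1: single units.* Suppose the demands take finitely many values. Let $D_t$ and $U_t$ be cumulative demand and cumulative purchases. A policy is feasible exactly when $U$ is adapted and nondecreasing from zero, with $D_t-C\le U_t\le D_t$ and $U_n=D_n$.

For $0<y\le D_n$, let $\alpha_y$ be the first $t$ with $D_t\ge y$. Let $\beta_y$ be the first $t$ with $D_t-C\ge y$, or $n$ if there is none. For $y>D_n$, set both to $\infty$, with $x_\infty=0$.

A feasible policy gives stopping times $\sigma_y=\min\{t:U_t\ge y\}\in[\alpha_y,\beta_y]$, and its cost is $\int_0^\infty\mathbb E[x_{\sigma_y}]\,dy$. Conversely, a measurable family of such stopping times gives the feasible policy $U_t=\mathrm{Leb}\{y:\sigma_y\le t\}$. The pair $(\alpha_y,\beta_y)$ is piecewise constant in $y$. Hence $J$ is a finite positive combination of functions
$$W(x)=\min_{\alpha\le\sigma\le\beta}\mathbb E[x_\sigma].$$

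*Step 2: kinks.* Compute $W$ by backward induction on the scenario tree. The value of a node at time $t$ is $x_t$, or its continuation value, or the minimum of the two. All these functions are concave, and are linear on the cells of one finite hyperplane arrangement.

Let $x$ be a kink of $W$ lying on exactly one hyperplane. Among nodes whose value is not linear near $x$, take one with the largest time $t$. Its continuation value is linear near $x$, so this node is a minimum and $\alpha\le t<\beta$ there. The gradient of the continuation value is the conditional distribution $p$ of an optimal stopping time $\sigma>t$.

The node has a kink at $x$. Therefore $x_t=p\cdot x$, and the hyperplane has normal $e_t-p$. For $j>t$, the time $\min(\sigma,j)$ is also allowed, so optimality gives $\sum_{l>j}p_l(x_l-x_j)\le0$. Hence $e_t-p\in V(x)$.

It follows that the distributional Hessian $D^2J$ is a sum of surface measures, with density at almost every point $x$ of the form $-c\,vv^\top$, where $c\ge0$ and $v\in V(x)$.

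*Step 3: a differential inequality.* Let $A$ be symmetric, with $v^\top Av>0$ on $V(\pi)$. The sets $V(x)$ are uniformly bounded and have a closed graph. So the same inequality holds on $V(x)$ for all $x$ in some ball around $\pi$, which does not depend on the demands. On this ball,
$$\operatorname{tr}(A\,D^2J)\le0\quad\text{in the sense of distributions.}\tag{10}$$

*Step 4: general demands.* Put $X_t^m=2^{-m}\lfloor2^m\min(X_t,m)\rfloor$, with optimal bill $J^m$. Since $X^m\le X$, storage levels feasible for $X^m$ are feasible for $X$.

Conversely, given levels $r$ feasible for $X$, set $r_0^m=C$ and
$$r_t^m=\max\big\{\mathbb E[r_t\mid X_1^m,\dots,X_t^m],\ r_{t-1}^m-X_t^m\big\}.$$
These levels are feasible for $X^m$. Martingale convergence and induction on $t$ give $r_t^m\to r_t$ in $L^1$. Hence $J^m\to J$ pointwise, and locally uniformly by concavity. So (10) holds for every user, and for the total bill of a population.

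*Step 5: the Hessian at $\pi$.* By assumption, as $\varepsilon\to0$,
$$\varepsilon^{-2}\big[J(\pi+\varepsilon z)-J(\pi)-\varepsilon\nabla J(\pi)\cdot z\big]\to\tfrac12z^\top Hz$$
locally uniformly in $z$. Inequality (10) passes to the limit, so $\operatorname{tr}(AH)\le0$.

Adding small multiples of the identity extends this to every $A$ with $v^\top Av\ge0$ on $V$. These matrices form the dual cone of $\mathcal K(V)$. Hence $-H\in\mathcal K(V)$. ∎

### D. Proof of Corollary III.4

For $v=e_i-p\in V$ and $j<k$, the product $v_jv_k$ can be negative only if $j=i$, and then $j$ is rising. This gives the signs.

Every $v\in V$ is orthogonal to $\mathbf 1$ and to $\pi$, so $H\mathbf 1=H\pi=0$. The displayed sum therefore equals $-\pi^\top H\pi=0$. With distinct prices and nonnegative cross effects, every cross effect must vanish. Then $H\mathbf 1=0$ gives $H=0$. ∎

### E. Proof of Theorem III.5

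*Step 1: inclusion.* Lemmas III.1(c) and III.2 give $g\in G_s$, with $\{i_0,\dots,i_{K-1}\}=F$.

Take a term of (4). Then $P^i(M_i)\in Q(i,k)$, where $k$ is the first later period with $M_k\ge M_i>0$. So $k$ is rising or equals $n$. At $C=M_i$, the terms of (3) with $i\le t<k$ vanish. Each other term is at most $(\pi_{t+1}-\pi_t)^+$. Hence
$$\pi_s=MR(C^*)<MR(M_i)\le\pi_{\max}-\rho(i,k),$$
and $v_i\in V_s$.

*Step 2: reduction of the converse.* Multiplying a user's demands by $\lambda>0$ multiplies $C^*$, $H$ and $H^L$ by $\lambda$. So the attainable pairs form a convex cone. A convex set contains the relative interior of its closure. It therefore suffices to approximate $(0,gg^\top)$ for all $g\in G_s$, and $(vv^\top,0)$ for a dense set of $v\in V_s$.

*Step 3: test users.* Choose continuously differentiable densities $\varphi_t$ and $\psi$ on $[0,\infty)$, with finite means, positive exactly on $[0,2^{-t})$ and on $(2,\infty)$ respectively. For $q\in(0,1)^{n-1}$ and $0\le\delta<1$, take independent demands with
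$$f_t(x)=(1-\delta)\big[(1-q_t)\varphi_t(x)+q_t\psi(x)\big]+\delta e^{-x},\qquad t<n.$$
Let $X_n$ be exponential. A3 holds when $\delta>0$. By (8) and (9), $w_t$ and $w_t'$ are jointly continuous in $(r,q,\delta)$, including at $\delta=0$.

Define $z_{n-1}=\pi_n$ and $z_{t-1}=\pi_t-(1-q_t)(\pi_t-z_t)^+$. We claim that, at $\delta=0$,
$$w_t=z_t\text{ on }[2^{-t},2],\qquad w_t'(r)<0\text{ unless }w_t(r)\in\{z_t,\pi_{t+1}\}.\tag{11}$$
Both parts hold for $t=n-1$, and the first passes from $t$ to $t-1$ by (1).

For the second, suppose $w_{t-1}'(r)=0$. By (9), $h_t$ equals a constant $c$ on $(r-2^{-t},r]$ and vanishes below $r-2$. Thus $w_{t-1}(r)=\pi_t-(1-q_t)c$. If $c=0$, this value is $\pi_t$.

If $c>0$, then $r\ge2^{-t}$, so $w_t(r)\le z_t\le\pi_{t+1}$. Also $w_t'(r)=0$, so the induction hypothesis forces $w_t(r)=z_t$. Hence $w_{t-1}(r)=z_{t-1}$, which proves (11).

Now suppose $t\ge1$ and $z_t\ne\pi_t$. At $\delta=0$, we have $M_t<1/2$ if $z_t<\pi_t$, and $M_t>2$ if $z_t>\pi_t$. If $t$ is rising, $M_t$ is a simple root by (11). So under small changes of $(q,\delta)$, $M_t$ moves continuously and $a_t$ stays bounded.

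*Step 4: realizing a distribution.* Given $p\in Q(i,k)$, set
$$q_j=p_j\Big/\sum_{l\ge j}p_l,\qquad i<j<k.\tag{12}$$
Suppose $k=n$ or $z_k>\pi_k$. Then $z_{k-1}=\pi_k$. Backward induction, using $\Delta_j(p)<0$, gives
$$z_j=\sum_{l>j}p_l\pi_l\Big/\sum_{l>j}p_l,\qquad i\le j<k.$$
Thus $z_j<\pi_j$ for $i<j<k$, and $z_i=\pi\cdot p$. If $k>i+1$, then $z_i$ is strictly increasing in $q_{i+1}$.

At $\delta=0$, start after period $i$ with energy $3/2$. Demands drawn from the $\varphi_j$ leave more than $1/2$, and a demand drawn from $\psi$ exhausts the energy. So the next purchase occurs at the first draw from $\psi$ before $k$, and otherwise at $k$. By (12), its distribution is $p$. Hence $P^i(3/2)\to p$ as the parameters tend to $(q,0)$.

*Step 5: investment directions.* Let $g\in G_s$. Apply (12) to each $p^m$, and set the remaining $q_t$ to $1/2$. Step 4 applies to the intervals from last to first, since $z_{i_m}=\pi\cdot p^m>\pi_{i_m}$. At $\delta=0$, we obtain $z_t\ne\pi_t$ for all $t$, and $MR=\pi\cdot g=\pi_s$ on $[1,2]$.

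The last interval starts at some $i\le n-2$, because $\pi_n<\pi_{n-1}$. A small change of $q_{i+1}$ moves $z_i$ strictly monotonically and leaves every other $z_t$ fixed. By the intermediate value theorem, there are parameters $q(\delta)\to q$ with $MR(3/2)=\pi_s$ for small $\delta>0$.

These users are regular, with $C^*=3/2$. As $\delta\to0$, their matrices $H$ stay bounded, their investment vectors tend to $g$, and $\kappa\to0$ by (11). Scaling their demands by $\kappa$ gives pairs tending to $(0,gg^\top)$.

*Step 6: operating directions.* Let $i\ge1$ and $p\in Q(i,k)$, with $\pi\cdot p=\pi_i$ and with $k$ rising or equal to $n$. Then $i$ is rising and $k>i+1$. Apply (12), and set the remaining $q_t$ to a rational $\theta$ near one.

For $t\notin[i,k)$, we have $z_t\to\pi_{t+1}$ as $\theta\to1$. So Step 4 applies for $\theta$ near one, and $z_t=\pi_t$ holds only for $t=i$. At $\delta=0$, $MR$ is constant on $[1,2]$. This constant tends to $\pi_{\max}-\rho(i,k)$ as $\theta\to1$.

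On $(2,\infty)$, this function $MR$ is continuously differentiable away from the points $M_t$, $t\ne i$. Call its values at those points, and its critical values, *exceptional*. They form a null set by Sard's theorem. For each $(i,k)$, fix a countable dense set of vectors $p$ as above. The exceptional values over these $p$ and all the rational $\theta$ still form a null set, which depends only on the tariff. Let $\pi_s$ lie outside it.

Take one of these $p$ for which (7) holds. Choose $\theta$ with $MR>\pi_s$ on $[1,2]$. At $\delta=0$, the equation $MR=\pi_s$ has a simple root $C^0>2$, different from every $M_t$.

Since $z_i=\pi_i$ and $z_i$ is strictly increasing in $q_{i+1}$, there are parameters $q(\delta)\to q$ with $w_i(3/2)=\pi_i$. For these users $M_i=3/2$ and $C^*\to C^0$. So they are regular for small $\delta>0$, and both $1/\kappa$ and the $a_t$ with $t\ne i$ stay bounded.

On the other hand, $w_i'(3/2)\to0$ by (11). The numerator of $a_i$ is at least $\Pr(X_i>C^*)$, which stays away from zero. Hence $a_i\to\infty$, while $v_i\to v=e_i-p$. Scaling demands by $1/a_i$ gives pairs tending to $(vv^\top,0)$. ∎

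### F. Proof of Theorem III.3(b)

Fix a rising period $i$. Put $y_l=\pi_l-\pi_n$, and let $y_-$ and $y_+$ be the minimum and maximum of $y_1,\dots,y_{n-1}$. Set
$$\gamma=1-y_i/y_{i+1}>0,\qquad c=\frac{\gamma y_-}{3y_+}.$$
Take $x\in\mathbb R^{n-1-i}$ with $x_1=y_i$ and
$$0\le x_{m+1}\le c\,x_m\quad\text{for all }m.\tag{13}$$
With $x_{n-i}=0$, define $p_{i+m}=(x_m-x_{m+1})/y_{i+m}$ for $1\le m\le n-1-i$, and give the remaining mass to $p_n$.

Then $y\cdot p=y_i$ and $p_n\ge\gamma-cy_+/y_-=2\gamma/3$. For $i<j<n$,
$$\Delta_j(p)\le cy_+-p_ny_-<0.$$
So $e_i-p\in V$. If all coordinates of $x$ are positive, then $p\in Q(i,n)$.

Mixing this $p$ with any solution of (6) shows that the vectors $e_i-p'\in V$ with $p'\in Q(i,n)$, over all rising $i$, are dense in $V$. If $\pi_s<\pi_1-\pi_n$, then (7) holds for every $i\ge1$ with $k=n$. Hence $\mathcal K(V_s)=\mathcal K(V)$. Apply Theorem III.5 with a nonexceptional $\pi_s$ in this range. ∎

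### G. Proof of Theorem III.6

Let $\mathrm{CP}_d=\mathcal K(\mathbb R_+^d)$ be the completely positive cone. If $d=0$, then $\mathcal K(V)=\{0\}$. Otherwise let $i$ be the first rising period.

The set $V$ lies in the $d$-dimensional space of vectors that vanish before $i$ and are orthogonal to $\mathbf 1$ and $\pi$. On this space we use the linear coordinates
$$x_m(v)=-\sum_{l\ge i+m}y_lv_l,\qquad m=1,\dots,d.$$
For $v=e_j-p\in V$, the coordinate $x_m$ is zero if $i+m\le j$, and nonnegative otherwise. Let $\Omega\subset\mathbb R^d$ be the semialgebraic set of nonnegative multiples of points of $V$ in these coordinates. By Appendix F,
$$\{x\ge0:\ (13)\text{ holds}\}\subset\Omega\subset\mathbb R_+^d.\tag{14}$$
The cone $\mathcal K(V)$ is linearly isomorphic to $\mathcal K(\Omega)\subset\mathrm{CP}_d$.

*Depth at most four.* By Carathéodory's theorem, $\Omega$ is a finite union of cones with at most four generators each. So $\mathcal K(\Omega)$ is a finite sum of linear images of cones $\mathrm{CP}_m$ with $m\le4$. No closure is needed, because the generators of trace one form a compact set. For $m\le4$, $\mathrm{CP}_m$ is the set of positive semidefinite matrices with nonnegative entries [12]. Hence $\mathcal K(\Omega)$ is a spectrahedral shadow.

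*Depth at least five.* The Horn form
$$\omega(x)=(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)$$
is nonnegative on $\mathbb R_+^5$. We use [13, Lemma 2.3, Theorems 2.13 and 3.7, Example 3.4], combined as in the proof of Proposition 3.11 there, with the lexicographic order on exponents. These results provide:

- a real closed field $\mathbb F\supset\mathbb R$, with positive elements $\epsilon_1,\dots,\epsilon_5$ such that each $\epsilon_m/\epsilon_{m+1}$ is infinitesimal;
- a map $\mathcal L:\mathbb F\to\mathbb F$ which, applied coordinatewise, preserves the $\mathbb F$-points of every real spectrahedral shadow;
- the inequality $(\mathcal L\tilde\omega)(\epsilon_1^{-1},\dots,\epsilon_5^{-1})<0$, where $\tilde\omega(x)=\omega(\epsilon_1x_1,\dots,\epsilon_5x_5)$ and $\mathcal L$ acts on coefficients.

Suppose $\mathcal K(\Omega)$ is a spectrahedral shadow. Then so is its dual cone [15], and hence so is the set of quadratic forms in $x_1,\dots,x_5$ that are nonnegative on $\Omega$.

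By (14) and Tarski's transfer principle, $\tilde\omega$ belongs to this set over $\mathbb F$. Therefore $\mathcal L\tilde\omega$ does too. But $(\epsilon_1^{-1},\dots,\epsilon_5^{-1},0,\dots,0)$ satisfies (13), so it is an $\mathbb F$-point of $\Omega$ at which $\mathcal L\tilde\omega$ is negative. This contradiction proves (a).

*Hardness.* Weak membership in $\mathrm{CP}_d$ is NP-hard [14]. Its input is a rational symmetric matrix $B$ and a rational $\delta>0$. One must assert either that $B$ is within $\delta$ of $\mathrm{CP}_d$, or that the $\delta$-ball around $B$ is not contained in $\mathrm{CP}_d$.

Put $\Gamma=I+\eta\mathbf 1\mathbf 1^\top$. Choose a rational $\eta>0$ of polynomial length such that $B'=\Gamma^{-1}B\Gamma^{-1}$ is within $\delta/2$ of $B$. Let $\Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^d)$, with $\lambda=c\eta/(1+\eta)$.

For $x\ge0$, every coordinate of $\Gamma x$ lies between $\eta\sum_mx_m$ and $(1+\eta)\sum_mx_m$. So $\Lambda\Gamma x$ satisfies (13), and
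$$(\Lambda\Gamma)\,\mathrm{CP}_d\,(\Lambda\Gamma)^\top\subset\mathcal K(\Omega)\subset\mathrm{CP}_d.$$

We ask whether $\Lambda B\Lambda$, written in the original coordinates, equals $-H$ for a finite population of regular users. If it does, then $B\in\mathrm{CP}_d$ by Theorem III.3(a).

Conversely, suppose the $\delta$-ball around $B$ lies in $\mathrm{CP}_d$. Then $B'$ is interior to $\mathrm{CP}_d$, so $\Lambda B\Lambda=(\Lambda\Gamma)B'(\Lambda\Gamma)^\top$ is interior to $\mathcal K(\Omega)$. It is attained by Theorem III.3(b). Thus one query of polynomial size solves weak membership, which proves (b). ∎
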